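# Constant-Expansion Butterfly Factorizations Can Require Superpolylogarithmic Depth or Polynomial Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of butterfly matrices are a learnable model of fast linear transforms. Dao, Gu, Eichhorn, Rudra and Ré conjectured that polylogarithmically many butterfly modules of dimension $O(N)$ can represent every $N\times N$ matrix that has a circuit of nearly linear size and polylogarithmic depth. We show that this fails for all factorizations with subpolynomial cancellation. We measure cancellation by the *growth*: the factor by which the entrywise $\ell_1$ norm of a product increases when every weight is replaced by its modulus.

We give a randomized construction of a 0/1 matrix, computed by $N\,\mathrm{polylog}\,N$ additions in depth $O(\log N)$, for which every factorization of the conjectured shape has growth $N^{\Omega(1)}$. This holds with complex weights, untied blocks, arbitrary permutations, and relative $\ell_1$ error up to $1/2$. If the growth is at most $2^{\sqrt{\log N}}$, the number of modules of dimension $4N$ that this matrix needs is $(\log N)^{\Theta(\log\log N)}$. The conjecture with unrestricted growth remains open.

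## 1 Introduction

A structured layer should be able to express fast transforms without being told their algorithms. Dao et al. [8] proposed the BP hierarchy for this purpose. Its class $(\mathrm{BP})^k_r$ uses $k$ butterfly–permutation modules acting on $rN$ coordinates. We call $k$ the depth and $r$ the expansion. Their Conjecture 1 asserts that a circuit of size $N\,\mathrm{polylog}\,N$ and depth $\mathrm{polylog}\,N$ can always be replaced by a factorization with $k=\mathrm{polylog}\,N$ and $r=O(1)$.

The kaleidoscope theorem [9] obtains polylogarithmic depth with *polylogarithmic* expansion, by routing the wires of the circuit through butterflies. The remaining question is whether the expansion can be removed. Counting parameters cannot show that it is needed, since the factorization is allowed more parameters than the circuit has.

We show that the expansion cannot be removed without introducing polynomially large cancellation, even when the original circuit only adds. For the matrix that we construct, and for $D$ between a large constant and $\sqrt{\log N}$,

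$$
r\le\log N\quad\text{and}\quad \text{growth}\le N^{1/D}\qquad\Longrightarrow\qquad k\ge(\log N)^{(\log D)/13}.
$$

Thus growth $N^{o(1)}$ rules out polylogarithmic depth. At $D=\sqrt{\log N}$, a standard recursive construction matches the bound up to the constant in the exponent (Section 3.3).

Growth is the quantity that appears in the usual rounding error bound for a product of matrices. It equals $1$ for the FFT, for any single BP module, and for any nonnegative factorization. It is nevertheless a real restriction: a Fourier transform followed by its inverse has growth $N$, and our theorem says nothing about factorizations with that much cancellation. The results are asymptotic, and the constants are very large.

## 2 Related Work

Both [8] and [9] separate levels of their hierarchies by counting parameters. The closest upper bound is Theorem 1 of [9], which represents a circuit of size $s$ and depth $d$ by $O(d)$ kaleidoscope factors with expansion $O(s/N)$. We know of no earlier lower bound on the cost of reducing that expansion to a constant.

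General lower bounds for sparse products [15, 22] do not reach polylogarithmic depth with an arbitrary exponent. Classical time–space tradeoffs for linear transforms [23] become trivial once $N$ registers are available. Restricting numerical behavior is an established way to obtain lower bounds, as in Morgenstern's bounded coefficients [18], Miller's stability conditions [17], and Ailon's well-conditioned model [1]. Cancellation-free linear circuits are surveyed in [14].

The closest lower bounds concern problems in which the graph or the matrices are part of the *input*. They include the bound of Edmonds, Poon and Achlioptas for reachability by jumping automata [12], monotone formula bounds [21], and monotone width hierarchies [3, 10]. Our last step, which halves time repeatedly to find logarithmically many bottlenecks, is in the spirit of [12, 21]. Here, however, the graph is fixed, the weights may depend on it arbitrarily, and terms may cancel. Most of our proof addresses these differences.

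Our matching upper bound adapts the recursion of Savitch [20] and of Barnes, Buss, Ruzzo and Schieber [4]. Recent algebraic versions of that recursion appear in [7, 11].

## 3 Limits of the Butterfly Hierarchy

We first define growth, then describe the hard matrix and state the results. Proofs are in the appendices. Logarithms have base $2$, and $N$ is a sufficiently large power of $2$.

### 3.1 Preliminaries

**The BP hierarchy.** A butterfly factor is a $2\times2$ block matrix whose four blocks are diagonal. A butterfly matrix of dimension $n$ is a product
$$B_n\,(I_2\otimes B_{n/2})\cdots(I_{n/2}\otimes B_2),$$
where $B_i$ is a butterfly factor of dimension $i$. A BP module multiplies this by a recursive permutation, built from optional even–odd separations and reversals of halves. With $S=[\,I_N\ \ 0\,]$, the class $(\mathrm{BP})^k_r$ consists of the matrices $SES^\top$, where $E$ is a product of $k$ modules of dimension $rN$ [8].

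**Sparse factorizations.** Our lower bound holds in a larger model. We write $|A|$ for the entrywise modulus of $A$, and $\|A\|_1$ for the sum of the entries of $|A|$.

**Definition 1.** A *sparse factorization* of length $T$ and expansion $r$ is an expression
$$\widehat M=SA_T\cdots A_1S^\top,$$
where each $A_t\in\mathbb C^{rN\times rN}$ has at most two nonzero entries per row. For $\widehat M\ne0$, its *absolute product* and its *growth* are
$$Q=S|A_T|\cdots|A_1|S^\top,\qquad \Gamma=\|Q\|_1/\|\widehat M\|_1 .$$

A $(\mathrm{BP})^k_r$ factorization is a sparse factorization with $T\le4k\log(rN)$. This remains true with untied blocks, arbitrary permutations, or the relaxed permutations used for training in [8]. With unit roundoff $u$, the standard first-order bound on the error in computing $\widehat Mx$ is $O(Tu)\,Q|x|$ [13, Chapter 3].

### 3.2 A hard transform

Set
$$\Delta=30,\qquad d=\lfloor(\log N)/100\rfloor,\qquad K=(\log N)^{1200}.$$
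We use a graph with layers $V_0,\dots,V_d$ and edges directed from each layer to the next. Paths are directed unless stated otherwise. A *full path* goes from $V_0$ to $V_d$.

A *twin* from $V_i$ to $V_{i'}$ is an ordered pair of vertex-disjoint paths between these layers. It has two *terminals*: its ordered pair of first vertices and its ordered pair of last vertices.

**Lemma 1.** There is a layered graph with $W$ vertices per layer, where $KN\le W\le2KN$, with in-degrees and out-degrees at most $\Delta$, and with the following properties.

- **(G1)** It has no undirected cycle of length at most $4d$, and it has at least $W\Delta^d/2$ full paths.
- **(G2)** Take $c$ layers at pairwise distance at least $\log K$, and a set of at most $K^{-1/2}W$ vertices in each. At most $(2K^{-1/2})^cW\Delta^d$ full paths meet all these sets.
- **(G3)** For $i<h<i'$ and $c\ge1$, there are no $10c$ twins from $V_i$ to $V_{i'}$ that have at most $c$ distinct terminals in total and pass through $20c$ distinct vertices of $V_h$.

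By averaging, we can choose $N$ inputs in $V_0$ and $N$ outputs in $V_d$ that retain at least an $(N/W)^2$ fraction of the full paths. Let $M_{yx}$ be the number of paths from input $x$ to output $y$. By (G1), $M$ is a 0/1 matrix and
$$\|M\|_1\ge W\Delta^d/(8K^2).\tag{1}$$
The graph gives a circuit for $M$ with $O(Wd)=N\,\mathrm{polylog}\,N$ additions and depth $O(\log N)$.

**Case study: graphs with symmetry.** Suppose that a cyclic group of order about $K$ acts freely on a layered graph, preserving its layers. A Fourier transform over this group splits the computation into parts of width $O(N)$. The parts can be evaluated one after another, with only polylogarithmic growth. Thus a little cancellation can defeat both large girth and rapid mixing. Property (G3) excludes such symmetries, including approximate ones.

### 3.3 Depth, expansion and growth

**Theorem 1.** There is an absolute constant $D_0$ such that the following holds for all sufficiently large $N$ and all $D_0\le D\le\sqrt{\log N}$. Suppose that a sparse factorization of $\widehat M$ satisfies
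$$r\le\log N,\qquad \Gamma\le N^{1/D},\qquad \|\widehat M-M\|_1\le\tfrac12\|M\|_1 .$$
Then its length satisfies $T>(\log N)^{(\log D)/12}$.

**Proposition 1.** Let $G_1,\dots,G_q$ be square matrices of a common dimension between $N$ and $N\,\mathrm{polylog}\,N$. Suppose that $q$, and the number of nonzeros in each row and column, are at most $\mathrm{polylog}\,N$. Then the upper left $N\times N$ block of $G_q\cdots G_1$ lies in $(\mathrm{BP})^k_4$ with $k=(\log N)^{O(\log\log N)}$. The factorization can be chosen so that its absolute product is the corresponding block of $|G_q|\cdots|G_1|$.

Proposition 1 applies to $M$ and gives growth $1$. In Theorem 1, the inequality $T\le8k\log N$ gives $k\ge(\log N)^{(\log D)/13}$ for BP factorizations. Taking $D$ to be a large constant, and then $D=\sqrt{\log N}$, yields the following.

**Corollary 1.**

1. For every $C$ there is $\varepsilon>0$ such that, for large $N$, every $(\mathrm{BP})^k_r$ factorization of $M$ with $k\le\log^CN$ and $r\le\log N$ has growth greater than $N^\varepsilon$.
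2. Among the $(\mathrm{BP})^k_4$ factorizations of $M$ with growth at most $2^{\sqrt{\log N}}$, the least depth is $(\log N)^{\Theta(\log\log N)}$.

Part 1 also holds if growth is measured in the maximum row sum norm. Indeed, $\|M\|_\infty\le\Delta^d$ and (1) give $\Gamma\le8K\|Q\|_\infty/\|M\|_\infty$.

**Proof outline.** The moduli of the weights define a Markov chain on the coordinates of the factorization. With probability $\Omega(1/\Gamma)$, the two ends of the chain are joined by a path $\gamma$ in the graph.

Large girth lets us give each state a list of vertices that is likely to meet $\gamma$. These lists are initially far too long. By (G3), however, two lists at distant layers determine a vertex of $\gamma$ between them, and this lets us shorten the lists repeatedly. Each place where shortening fails costs a factor in probability, so small growth permits few failures.

On the remaining stretches, a short factorization forces $\gamma$ through many small sets. By (G2), too few paths can do this.

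## 4 Conclusion

Polylogarithmic depth, constant expansion and subpolynomial growth cannot all be achieved for every fast transform. A proof of the BP conjecture would therefore have to introduce polynomial cancellation into some circuits that only add.

Removing the growth hypothesis from Theorem 1 would also separate noncommutative formulas from algebraic branching programs, a question posed by Nisan [19]. To see this, suppose that iterated matrix multiplication had noncommutative formulas of polynomial size. Substitute $N\times N$ blocks of the layers of our graph for the variables. The simulation of Ben-Or and Cleve [6] then computes $Mx$ with three vector registers and polylogarithmically many sparse updates. Appendix C turns these updates into a factorization of the conjectured shape.

## A Properties of the Layered Graph

### A.1 Proof of Lemma 1

We use the following case of [16]. For every sufficiently large prime $q\equiv1\pmod{116}$, there is a $30$-regular graph $H$ on $W=q(q^2-1)/2$ vertices with girth at least $2\log_{29}q$. All its eigenvalues other than the largest have modulus at most $2\sqrt{29}<\Delta/2$. The prime number theorem in arithmetic progressions lets us choose $KN\le W\le2KN$. The girth then exceeds $4d$.

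Let each $V_i$ be a copy of the vertex set of $H$, and take independent uniform permutations $\pi_1,\dots,\pi_d$ of this set. Join $v\in V_{i-1}$ to $\pi_i(a)\in V_i$ for every neighbor $a$ of $v$ in $H$. We use the fact that $c$ distinct prescribed values of these permutations occur with probability at most $(e/W)^c$.

**(G1).** Call the edges between two consecutive layers a *sheet*. Each sheet is the bipartite double cover of $H$, so a cycle of length $L\le4d$ must change sheets at some number $c\ge1$ of vertices.

There are at most $(d+1)2^L$ choices for its sequence of layers. Its $c$ arcs are walks in $H$, for which there are at most $W^c\Delta^L$ choices. Each change of sheet prescribes a different permutation value. The expected number of such cycles is therefore at most $(d+1)(2e\Delta)^L$.

Summing over $L\le4d$ gives at most $2^{33d}\le N^{1/3}$. With probability $1-o(1)$, at most $\sqrt N$ vertices lie on these cycles. Delete all edges at those vertices. This removes at most $\sqrt N\Delta^d$ of the $W\Delta^d$ full paths.

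Deletion preserves (G2) and (G3), so we verify them before deletion.

**(G2).** This is the standard expander walk estimate, which goes back to [2]. Put $\delta=K^{-1/2}$. Across at least $\log K$ layers, the transition matrix of the random walk differs from the averaging matrix by at most $\delta$ in operator norm. Its restriction to two sets of density at most $\delta$ therefore has norm at most $2\delta$. A uniform full path meets all $c$ sets with probability at most $\delta(2\delta)^{c-1}$.

**(G3).** Fix $i<h<i'$ and all permutations except $\pi_h$. A potential path with given endpoints is described by $h-i$ forward choices and $i'-h$ backward choices. It exists exactly when $\pi_h$ takes one prescribed value.

We may assume $c\le W/20$. There are at most $(2W^2)^c$ sets of $c$ terminals, and each admits at most $c^2\Delta^{2d}$ descriptions of twins. A forbidden collection prescribes $20c$ distinct values of $\pi_h$. Since $\Delta^{2d}\le\sqrt W$, one exists with probability at most
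$$
(2W^2)^c\Big(\frac{ec\Delta^{2d}}{10}\Big)^{10c}\Big(\frac eW\Big)^{20c}
\le(2W^2)^c\Big(\frac{\Delta^{2d}}W\Big)^{10c}\le(2W^{-3})^c .
$$
The sum over $c,i,h,i'$ is $o(1)$. ∎

By (G1), two vertices are joined by at most one path, and the union of any four paths is a forest.

### A.2 Paths with independent endpoints

**Lemma 2.** Let $u\in V_h$ and $v\in V_{h'}$ be independent random vertices, where $h<h'$, and let $0<\eta<1$. There is a set $C$ of at most $(d+1)^2/\eta$ vertices in layers $h,\dots,h'$ such that
$$\Pr[\text{a path from $u$ to $v$ exists and avoids }C]\le\eta^{1/3}.$$

*Proof.* Let $\mu(x)$ be the probability that the path exists and contains $x$. Then $\sum_x\mu(x)\le d+1$. Take $C=\{x:\mu(x)\ge\eta/(d+1)\}$. Let $E$ be the set of pairs joined by a path avoiding $C$, and let $\rho$ be its probability.

Take an independent copy $(u',v')$ of $(u,v)$. By two applications of Cauchy–Schwarz, all four pairs in $\{u,u'\}\times\{v,v'\}$ lie in $E$ with probability at least $\rho^4$.

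In that event the four paths form a tree, and the paths $u\to v$ and $u'\to v'$ must meet. Otherwise some edge of the tree would separate them, and the directed paths $u\to v'$ and $u'\to v$ would cross it in opposite directions.

For fixed $(u,v)\in E$, the probability of such a meeting is at most the sum of $\mu$ along $u\to v$, which is at most $\eta$. Hence $\rho^4\le\rho\eta$. ∎

### A.3 Decoding a vertex from two lists

Write $\gamma_i$ for the vertex of a path $\gamma$ in $V_i$.

**Lemma 3.** Let $s\ge2$, $i'-i\ge16s$ and $h=\lfloor(i+i')/2\rfloor$. Take at most $W$ lists $L(z)\subseteq V_i$ and at most $W$ lists $L'(z')\subseteq V_{i'}$, each of size at most $2^s$. There is a function $\operatorname{dec}$ with values in $V_h$ such that all but $4\cdot2^{-s}W\Delta^d$ full paths $\gamma$ satisfy
$$\operatorname{dec}(z,z')=\gamma_h\quad\text{for all }z,z'\text{ with }\gamma_i\in L(z),\ \gamma_{i'}\in L'(z').$$

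*Proof.* Put $b=2^s$ and $X=\Delta^{i'-i}\ge b^{60}$. Both $\Delta^{h-i}$ and $\Delta^{i'-h}$ are at most $X^{2/3}$. It suffices to show that at most $4WX/b$ paths from $V_i$ to $V_{i'}$ are ever decoded incorrectly.

Remove from the lists every vertex that belongs to more than $b^2$ of them. At most $W/b$ vertices are removed on each side, which affects at most $2WX/b$ paths. Define $\operatorname{dec}(z,z')$ to be the vertex in $V_h$ of some path between the two reduced lists. If there is no such path, choose it arbitrarily.

Let $R$ and $R'$ be the sets of ordered pairs of vertices that share a reduced list in $V_i$ and in $V_{i'}$, respectively. Each has size at most $Wb^2$, and each vertex is paired with at most $b^3$ vertices. If an unaffected path $p$ is decoded incorrectly, there is a path $q$ with $q_h\ne p_h$, $(p_i,q_i)\in R$ and $(p_{i'},q_{i'})\in R'$. Choose one such $q$ for each $p$.

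*Intersecting paths.* Suppose that $p$ and $q$ meet before layer $h$. They are then disjoint from layer $h$ onward. Follow $p$ backward to their last common vertex, and then follow $q$ forward. This gives an undirected path of length at most $2d$ from $p_{i'}$ to $q_{i'}$, which is unique by (G1). Thus an element of $R'$ determines $p$ from layer $h$ onward.

A meeting after layer $h$ is symmetric. Together these cases account for at most $2Wb^2X^{2/3}\le WX/b$ paths.

*Disjoint paths.* The remaining pairs $(p,q)$ are twins. Suppose that there are $E>WX/b$ of them. A path belongs to at most $1+b^6\le2b^6$ of these twins, because paths are determined by their endpoints. For the same reason, distinct twins cannot share both terminals.

Say that two twins *conflict* if they share a vertex of $V_h$. A twin conflicts with at most $4b^6X$ others. At most $16b^6X^{2/3}$ of those also share a terminal with it, since a prescribed endpoint and a prescribed vertex of $V_h$ lie on at most $X^{2/3}$ paths.

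Keep each element of $R\cup R'$ independently with probability $\theta=X^{-5/6}$, and keep a twin if both its terminals are kept. Count the kept twins, subtract the number of conflicting pairs among them, and subtract ten times the number of kept terminals. The expectation is at least
$$
\theta^2E\big(1-4b^6X\theta^2-16b^6X^{2/3}\theta\big)-20\theta Wb^2
\ \ge\ \theta W\big(b^9/2-20b^2\big)>0 .
$$
Choose an outcome with a positive value, and discard one twin from each conflicting pair. If $c$ terminals were kept, more than $10c$ twins remain, with no conflicts. This contradicts (G3), so $E\le WX/b$. ∎

## B Proof of Theorem 1

### B.1 Parameters and routes

Take $D_0=2^{13000}$, and put
$$\lambda=(\log N)/D,\qquad j=\lfloor(\log D)/13\rfloor\ge1000 .$$
Since $K^{j/1000}\ge(\log N)^{(\log D)/12}$, it suffices to derive a contradiction from $T\le K^{j/1000}$. We may assume $T\ge1$.

Choose powers of two $s_0$ and $s_1$ with
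$$j\log K\le s_0<2j\log K,\qquad16\lambda\le s_1<32\lambda .$$
A *scale* is a power of two between $s_0$ and $s_1$. Put $Z=TK$. Since $s_0=O((\log\log N)^2)$ and $\lambda\ge\sqrt{\log N}$, for large $N$ we have
$$(T+1)(d+1)\le Z,\qquad400\log Z\le s_0\le\lambda,\qquad d\ge\lambda D/101.\tag{2}$$

A *route* is a sequence of coordinates $(z_0,\dots,z_T)$ with $z_0,z_T\le N$. Give it probability
$$\frac1{\|Q\|_1}\prod_{t=1}^T|A_t(z_t,z_{t-1})| .$$
Given $z_t$, the past and the future are independent. We identify $z_0$ and $z_T$ with an input and an output of the graph, so that $\Pr[z_0=x,\ z_T=y]=Q_{yx}/\|Q\|_1$.

The error hypothesis implies that $Q_{yx}\ge|\widehat M_{yx}|\ge1/4$ for at least a third of the pairs with $M_{yx}=1$. Together with the growth hypothesis, it also gives
$$\|Q\|_1\le2^{\lambda+1}\|M\|_1.\tag{3}$$

### B.2 Lists and windows

For each scale $s$, time $t$ and coordinate $z$, we define a list $L_s(t,z)$ of at most $2^s$ vertices. We work from the largest scale downward. States of probability zero receive empty sets throughout.

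**The largest scale.** Put $L_{s_1}(0,x)=\{x\}$ and $L_{s_1}(T,y)=\{y\}$. For $0<t<T$, obtain $L_{s_1}(t,z)$ by applying Lemma 2 to $z_0$ and $z_T$, conditioned on $z_t=z$, with $\eta=2^{-s_1/2}$.

**Windows.** Suppose that the lists of scale $s$ are defined. Consider two times $t<t'$ and two layers with $i'-i\ge16s$. Fix a decoder from Lemma 3 for the lists $L_s(t,\cdot)\cap V_i$ and $L_s(t',\cdot)\cap V_{i'}$. There are at most $Z^2$ decoders of each scale.

A *window* $\omega$ of scale $s$ consists of times $t^-<t<t^+$ and layers $i^-<i<i^+$, with both layer gaps at least $16s$. There are at most $Z^3$ windows of each scale. The two corresponding decoders give vertices
$$u^-=\operatorname{dec}(z_{t^-},z_t),\qquad u^+=\operatorname{dec}(z_t,z_{t^+}).$$
These vertices are independent given $z_t=z$. Let $C_{\omega,\eta}(z)$ be the set that Lemma 2 provides for them. The window *fails at threshold $\eta$* if a path from $u^-$ to $u^+$ exists and avoids $C_{\omega,\eta}(z_t)$.

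**Smaller scales.** For $s>s_0$, put $\eta_s=2^{-s/4}$. Define $L_{s/2}(t,z)$ as the union of $C_{\omega,\eta_s}(z)$ over the windows of scale $s$ with middle time $t$. By (2), its size is at most $Z^3(d+1)^22^{s/4}\le2^{s/2}$.

We call intervals *nonoverlapping* if their interiors are disjoint.

**Lemma 4.** Fix windows $\omega_1,\dots,\omega_c$ whose time intervals $[t^-,t^+]$ are nonoverlapping, and thresholds $\eta^{(1)},\dots,\eta^{(c)}$. The probability that every $\omega_a$ fails at its threshold is at most $\prod_a2(\eta^{(a)})^{1/12}$.

*Proof.* For one window, let $f$ be its conditional probability of failure given $z_t$ and $u^-$. Lemma 2 gives $\mathbb E[f\mid z_t]\le\eta^{1/3}$. Failure implies one of the events
$$F^+=\{\text{failure and }f\le\eta^{1/6}\},\qquad F^-=\{f>\eta^{1/6}\}.$$
Both depend only on the route during the window. Conditional independence and Markov's inequality give
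$$\Pr[F^+\mid z_0,\dots,z_t]\le\eta^{1/6},\qquad\Pr[F^-\mid z_t,\dots,z_T]\le\eta^{1/6}.$$

Fix $I\subseteq\{1,\dots,c\}$. Conditioning forward in time bounds the probability of $\bigcap_{a\in I}F_a^+$ by $\prod_{a\in I}(\eta^{(a)})^{1/6}$. Conditioning backward gives the corresponding bound for $\bigcap_{a\notin I}F_a^-$. The probability that both events occur is at most the geometric mean of these bounds. Now sum over $I$. ∎

### B.3 Schedules

Let $\nu(t)$ be the exponent of $2$ in $t$. A subset of $\{1,\dots,T\}$ is *dyadic* if its elements have distinct values of $\nu$, and it has an element $t^*$ such that $|t-t^*|<2^{\nu(t)}$ for all its elements $t$. Each element is determined by $t^*$ and its value of $\nu$. Hence there are at most $2T^2\le K^{j/400}$ dyadic sets.

Put
$$n=\lceil800\lambda/s_0\rceil,\qquad m=nj,\qquad\eta_*=K^{-1/4}.$$
A *schedule* consists of $n$ groups of $j$ windows of scale $s_0$, subject to two conditions:

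- The windows in each group use the consecutive triples of a dyadic set of $3j$ times.
- All $m$ time intervals are nonoverlapping, and so are all $m$ layer intervals $[i^-,i^+]$.

There are at most $K^{m/400}(d+1)^{3m}$ schedules.

For a window of scale $s_0$, put $U_\omega=\bigcup_zC_{\omega,\eta_*}(z)$. Here we use the small expansion:
$$|U_\omega|\le rN(d+1)^2K^{1/4}\le K^{-1/2}W.\tag{4}$$
The layers of $U_\omega$ lie inside $[i^-,i^+]$, at distance at least $8s_0\ge\log K$ from both ends.

### B.4 Choosing a typical route

Call a full path $\gamma$ *exceptional* if one of the following holds.

1. It is an exception in Lemma 3 for one of the decoders.
2. For some scale $s$ and some nonzero entry $A_t(z',z)$, it contains two vertices, at least $16s$ layers apart, from the lists of $(t-1,z)$ and $(t,z')$ at scales $s$ and $s/2$. For $s=s_0$, only scale $s$ is used.
3. It meets $U_\omega$ for at least half the windows of some schedule.

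We bound the numbers of these paths as multiples of $W\Delta^d$.

At scale $s$, type 1 contributes at most $4Z^22^{-s}$. For type 2, there are at most $2WT$ nonzero entries, and each gives at most $16\cdot4^s$ pairs of vertices. A pair at least $16s$ layers apart lies on at most $\Delta^{d-16s}$ full paths. Type 2 therefore contributes at most $T2^{-s}$. By (2), these two types sum to at most $K^{-3}$ over all scales.

For type 3, choose the schedule, the windows that are met, and the layers of the meetings. Then (4) and (G2) give the bound
$$K^{m/400}(d+1)^{3m}\,2^m(d+1)^m\,(2K^{-1/2})^{m/2}\le K^{-3}.$$

By (1), there are at most $\|M\|_1/12$ exceptional paths. At least $\|M\|_1/4$ input–output pairs are thus joined by a nonexceptional path and have $Q_{yx}\ge1/4$. By (3),
$$\Pr[z_0\text{ and }z_T\text{ are joined by a nonexceptional path}]\ge2^{-\lambda}/32.\tag{5}$$

We next exclude three much less likely events.

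**(E1)** *The ends of the route are joined by a path that avoids $L_{s_1}(t,z_t)$ for some $t$.* By Lemma 2, the probability is at most $T2^{-s_1/6}\le2^{-2\lambda}$.

**(E2)** *Some windows with nonoverlapping time intervals fail at their thresholds $\eta_s$, and their scales $s>s_0$ sum to at least $400\lambda$.* Apply Lemma 4, and insert a factor $2^{s/200}$ for each window. By (2), the probability is at most
$$
2^{-2\lambda}\prod_{s>s_0}\big(1+2\cdot2^{-s/48+s/200}\big)^{Z^3}\le2\cdot2^{-2\lambda}.
$$

**(E3)** *At least half the windows of some schedule fail at threshold $\eta_*$.* We have $4(d+1)^3\le K^{1/400}$. By Lemma 4, the probability is at most
$$
K^{m/400}(d+1)^{3m}\,2^m(2K^{-1/48})^{m/2}\le K^{m/200-m/96}\le K^{-m/200}\le2^{-2\lambda}.
$$

For large $N$, these probabilities sum to less than (5). Fix a route of positive probability that avoids (E1)–(E3) and whose ends are joined by a nonexceptional path $\gamma$. The rest of the proof is deterministic.

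### B.5 Following the path at smaller scales

Let $p_s(t)$ be the least layer in which $\gamma$ meets $L_s(t,z_t)$, if there is one. Since $\gamma$ is not of type 2,
$$|p_s(t)-p_s(t-1)|<16s,\qquad|p_s(t)-p_{s/2}(t)|<16s\tag{6}$$
whenever the terms are defined.

A window of scale $s$ *fits* if its layers are the values of $p_s$ at its three times. Since $\gamma$ is not of type 1, both decoded vertices of such a window lie on $\gamma$. Therefore
$$\text{a window that fits either fails at threshold $\eta$, or }\gamma\text{ meets }C_{\omega,\eta}(z_t).\tag{7}$$

An *$s$-run* is a time interval $[\sigma,\tau]$ on which $p_s$ is defined throughout. Its *gain* is $p_s(\tau)-p_s(\sigma)$. Its *range* is $[p_s(\sigma),p_s(\tau)]$, which is empty if the gain is negative. Since (E1) does not occur, $[0,T]$ is an $s_1$-run of gain $d$.

**Trimming.** Put $\ell=16s$. Every $s$-run of gain $g\ge4\ell$ contains, strictly inside it, an $s$-run $[\sigma',\tau']$ of gain at least $g-4\ell$ on which
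$$p_s(\sigma)+\ell\le p_s(t)\le p_s(\tau)-\ell.\tag{8}$$
To find it, let $\tau'+1$ be the first time that violates the upper bound in (8). Let $\sigma'-1$ be the last time before $\tau'$ that violates the lower bound. The bound on the gain follows from (6).

**Lemma 5.** Let $s>s_0$ and $\ell=16s$. For some $f\ge0$, an $s$-run of gain $g$ contains

- $f$ windows of scale $s$ that fail at threshold $\eta_s$, and
- at most $f+1$ runs of scale $s/2$, with total gain at least $g-10\ell f-6\ell$.

All their time intervals are nonoverlapping. The ranges of the new runs are nonoverlapping and lie in the original range.

*Proof.* We use induction on the duration of the run $[\sigma,\tau]$. If $g\le6\ell$, take nothing. Call a time *lost* if it satisfies (8) and $p_{s/2}$ is undefined there.

If no time is lost, trim the run. The result is an $(s/2)$-run. By (6), its gain at that scale is at least $g-6\ell$, and its range lies in the original range.

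Otherwise, let $t$ be the first lost time. Let $t^-$ be the last earlier time with $p_s(t^-)\le p_s(t)-\ell$, and let $t^+$ be the first later time with $p_s(t^+)\ge p_s(t)+\ell$. Both exist in the run by (8), and $p_s(t^+)-p_s(t^-)<4\ell$ by (6).

These times define a window that fits. Since $\gamma$ avoids $L_{s/2}(t,z_t)$, statement (7) shows that the window fails at threshold $\eta_s$.

The run $[\sigma,t^-]$ has no lost time of its own, so the earlier cases handle it with a loss of at most $6\ell$. Apply the induction hypothesis to $[t^+,\tau]$. The ranges of these two runs lie in the original range, on opposite sides of $p_s(t)$. ∎

Apply Lemma 5 to all runs at each scale, starting from $[0,T]$ and ending with $s_0$-runs. Let $f_s$ be the number of windows produced at scale $s$. All these windows have nonoverlapping time intervals. Since (E2) does not occur, $\sum_ssf_s<400\lambda$.

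The total gain lost is at most
$$
\sum_{s>s_0}160s\Big(1+\sum_{s'\ge s}f_{s'}\Big)\le320\Big(s_1+\sum_ssf_s\Big)\le320\cdot432\,\lambda\le d/2 .
$$
We are left with at most $1+\sum_sf_s\le401\lambda/s_0$ runs of scale $s_0$. Their total gain is at least $d/2$, and both their time intervals and their ranges are nonoverlapping.

### B.6 Finding a schedule that fits

Now put $\ell=16s_0$ and $G=2\cdot64^j\le2D^{6/13}$. We cut the runs into pieces. While the remaining gain of a run is at least $(G+1)\ell$, remove its shortest initial part of gain at least $G\ell$.

By (6), every piece and every remainder has gain less than $(G+1)\ell$. By (2) and $D\ge D_0$, the number of pieces is at least
$$\frac{d}{2(G+1)\ell}-\frac{401\lambda}{s_0}\ \ge\ \frac{801\lambda}{s_0}\ \ge\ n .$$
Their time intervals and ranges are still nonoverlapping. Keep $n$ of them.

In each piece, repeat the following step $3j$ times. Trim the current run, select the unique time $t$ in the trimmed run with the largest $\nu(t)$, and split the trimmed run at $t$. Continue in the part with the larger gain.

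If the current gain is $g\ge8\ell$, the next gain is at least $(g-4\ell)/2\ge g/4$. The initial gain is at least $2\cdot4^{3j}\ell$, so all $3j$ steps are possible.

Every later selected time lies strictly inside the part that was kept. By (8), its value of $p_{s_0}$ lies inside the range of that part, at distance at least $\ell$ from both ends. Thus, when the selected times are sorted, their values of $p_{s_0}$ increase with gaps of at least $\ell$.

The selected times also form a dyadic set. Their values of $\nu$ strictly decrease in the order of selection. Moreover, the trimmed run from which $t$ was selected contains neither $t-2^{\nu(t)}$ nor $t+2^{\nu(t)}$, so the last selected time serves as $t^*$.

Grouping the times of each piece into consecutive triples gives a schedule in which every window fits. By (7), each window either fails at threshold $\eta_*$ or has $U_\omega$ met by $\gamma$. Fewer than half of the windows fail, because (E3) does not occur. Fewer than half are met, because $\gamma$ is not of type 3. This contradiction proves Theorem 1. ∎

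## C Proof of Proposition 1

**Elementary steps.** We work in dimension $4N=2^a$. By Beneš's theorem [5], every permutation of $\{0,1\}^a$ is a product of $2a-1$ permutations, each of which changes only one fixed bit position.

The largest butterfly factor can realize any such permutation on the top bit. Even–odd separation rotates the bits cyclically. Hence every permutation is a product of $O(\log^2N)$ BP modules in which all factors are permutation matrices.

The largest butterfly factor can also set any collection of coordinates to zero. After conjugation by a permutation, it can perform updates $y\leftarrow y+cx$ on any collection of disjoint pairs of coordinates. Each of these steps therefore costs $O(\log^2N)$ modules.

**The recursion.** Pad the product with identity matrices so that $q=2^h$ with $h\ge1$. Reserve $N$ coordinates for the input and $N$ for the output. Divide the rest into $h$ scratch registers of size $\lfloor2N/h\rfloor$. Partition the indices of the $G_i$ into $b=\mathrm{polylog}\,N$ blocks of at most this size, so that the first $N$ indices form a union of blocks.

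We describe a procedure that multiplies a source register by one block of a consecutive product of the $G_i$, and adds the result to a destination register.

For a single $G_i$, split the nonzero entries of the block into $\mathrm{polylog}\,N$ matchings and apply the updates above.

For a longer product, split it in half. For each of the $b$ intermediate blocks:

1. Clear the scratch register of the current recursion level.
2. Apply the first half from the source into this register.
3. Apply the second half from this register into the destination.

Run the procedure for every pair of input and output blocks, and finally permute the output into the first $N$ coordinates. The number of modules is at most
$$b^2(2b)^h\,\mathrm{polylog}\,N=(\log N)^{O(\log\log N)}.$$
Every weight is $0$, $1$, or an entry of some $G_i$. Replacing the weights by their moduli therefore gives the same procedure for $|G_1|,\dots,|G_q|$, which proves the claim about the absolute product. ∎
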